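\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}[theorem]{Question}

\newcommand{\E}{\mathbb{E}}
\newcommand{\corr}{\mathrm{corr}}
\newcommand{\avg}{\mathrm{avg}}
\newcommand{\addr}{\mathrm{addr}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\yes}{\mathrm{yes}}
\newcommand{\no}{\mathrm{no}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cH}{\mathcal{H}}

\title{A Sharp Threshold for Quantum Advantage\\ in Tolerant Testing of $(n-O(1))$-Juntas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

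\begin{abstract}
A tolerant junta tester decides whether an $n$-bit Boolean function has correlation at least $\tau_1$ with some $k$-junta or at most $\tau_2$ with every $k$-junta. Tal and Yuan proved a super-polynomial quantum advantage for this problem. Their tester needs $\tau_2<\tau_1^2$, and their hard instances have $n$ only slightly larger than $k$. We ask for which thresholds there is such an advantage when $n-k$ is small.

We give a complete answer when $0<\tau_2<\tau_1<1$ are constants and $n-k$ is a constant that is large enough in terms of them. The classical query complexity is always $k^{\Theta(1)}$. The adaptive quantum query complexity is $\Theta(\log k)$ if $\tau_2<\tau_1^2$, and $k^{\Theta(1)}$ if $\tau_2>\tau_1^2$. On the parabola $\tau_2=\tau_1^2$ it is polynomial if $\tau_1$ is a dyadic rational, and logarithmic otherwise. The main step is a lower bound of $\Omega((k/\log k)^{1/4})$ quantum queries at every point above the parabola. It uses a random decision tree in which pairwise statistics are easy to estimate, but a typical node is hard to examine twice.

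For unrestricted $n$ and constant thresholds, we show that the same parabola is the limit of efficient \emph{non-adaptive} quantum testing. Below it, $O(k\log k)$ queries were known to suffice. Above it, we prove that $2^{\Omega(\sqrt k)}$ queries are necessary. Whether adaptive quantum testers can cross the parabola with $\poly(k)$ queries for unrestricted $n$ remains open.
\end{abstract}

\section{Introduction}

A $k$-junta is a function $f:\{0,1\}^n\to\{\pm1\}$ whose value is determined by at most $k$ of its variables. The problem of telling $k$-juntas from functions far from every $k$-junta goes back to Fischer, Kindler, Ron, Safra, and Samorodnitsky~\cite{FKRSS}, and at constant distance it is now settled. It takes $\Theta(k\log k)$ classical queries~\cite{Blais,Saglam} and $\Theta(\sqrt k)$ quantum queries~\cite{ABRW,BKT,BGY}.

\paragraph{Tolerant Testing.}
A tolerant tester~\cite{PRR} must also accept functions that are merely close to a junta. Write $\corr(f,\cJ_k)$ for the largest correlation of $f$ with a $k$-junta. A \emph{$(k,\tau_1,\tau_2)$-tester} accepts if $\corr(f,\cJ_k)\ge\tau_1$ and rejects if $\corr(f,\cJ_k)\le\tau_2$, in each case with probability at least $2/3$.

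For constant thresholds, classical testers can do this with $2^{\tilde O(\sqrt k)}$ non-adaptive queries~\cite{NP}, and for some thresholds this is essentially optimal~\cite{CDLNS}. With adaptivity, $2^{\tilde O(k^{1/3})}$ queries suffice~\cite{CPS}. Super-polynomial adaptive lower bounds are known only when the gap $\tau_1-\tau_2$ tends to zero~\cite{CP,TY}.

Bao, Liu, Yao, Ye, and Zhang~\cite{BLYYZ} gave a non-adaptive quantum tester based on Fourier sampling, which makes $O(k\log k)$ queries for suitable constant thresholds. Tal and Yuan~\cite{TY} showed that it works whenever
\begin{equation}\label{eq:parabola}
\tau_2<\tau_1^2 .
\end{equation}
They also proved a classical lower bound of $k^{\Omega(\log(1/\tau))}$ queries for $(\tau_1,\tau_2)=(\tau,\tau^2/2)$. This gives a super-polynomial quantum advantage when $\tau=1/\poly(k)$.

\paragraph{Dropping a Few Variables.}
The hard instances of~\cite{TY} have $n=k+\ell$ with $\ell=O(\log(1/\tau))$. On such instances the tester's task is to decide whether some $\ell$ variables can be \emph{dropped}. This is a natural problem in its own right, with $\ell$ as the parameter. For constant $\ell$ there are only polynomially many candidate sets. A classical tester can try them all, while under~\eqref{eq:parabola} a quantum tester handles them together with $O(\log k)$ Fourier samples.

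Condition~\eqref{eq:parabola} comes from estimating an $L^1$ norm by an $L^2$ norm, so it may look like a weakness of one algorithm. A general quantum tester can restrict $f$, take its derivatives, measure many copies of a state jointly, and choose each step in the light of the earlier ones. This leads to our question.
\begin{quote}
\emph{When only a few variables may be dropped, for exactly which thresholds do quantum testers have a super-polynomial advantage?}
\end{quote}

\subsection{Main Results}

We answer the question for all constant thresholds. The advantage is exponential below the parabola $\tau_2=\tau_1^2$ and at most polynomial above it. A \emph{dyadic rational} is a number $j/2^r$ with $j$ and $r$ integers.

\begin{theorem}[Main Result]\label{thm:main}
For all constants $0<\tau_2<\tau_1<1$ there is an $\ell_0$ such that the following holds for every constant $\ell\ge\ell_0$. Consider adaptive $(k,\tau_1,\tau_2)$-testers for functions of $n=k+\ell$ variables.
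\begin{itemize}
\item The classical query complexity lies between $\Omega(k)$ and $O(k^\ell\log k)$.
\item If $\tau_2<\tau_1^2$, the quantum query complexity is $\Theta(\log k)$.
\item If $\tau_2>\tau_1^2$, the quantum query complexity is $\Omega((k/\log k)^{1/4})$.
\item If $\tau_2=\tau_1^2$, the quantum query complexity is $k^{\Omega(1)}$ when $\tau_1$ is a dyadic rational, and $\Theta(\log k)$ otherwise.
\end{itemize}
The implied constants may depend on $\tau_1,\tau_2$, and $\ell$.
\end{theorem}

The polynomial quantum lower bounds are the main contribution, and the other bounds follow from known techniques. The polynomial lower bounds also hold when $\ell\ge\ell_0$ grows with $k$, and $O(\ell\log n)$ queries suffice below the parabola. Hence the quantum complexity has a super-polynomial jump at the parabola whenever $\ell_0\le\ell\le k^{o(1)}$.

Tal and Yuan ask whether there is an efficient quantum tester outside the region~\eqref{eq:parabola} when $n$ is unrestricted. A simpler use of our hard distributions answers this for non-adaptive testers, the class to which their tester belongs, at every constant point above the parabola.

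\begin{theorem}\label{thm:nonadaptive}
Let $\tau_1,\tau_2$ be constants with $0<\tau_1^2<\tau_2<\tau_1<1$. Every non-adaptive quantum $(k,\tau_1,\tau_2)$-tester for functions of $n\ge2k$ variables makes $2^{\Omega(\sqrt k)}$ queries.
\end{theorem}

The exponent is optimal up to logarithmic factors, since the classical tester of~\cite{NP} attains it. Above the parabola, therefore, every non-adaptive quantum tester is beaten super-polynomially by the adaptive classical tester of~\cite{CPS}.

In terms of the distances $\varepsilon_j=(1-\tau_j)/2$, the parabola is $\varepsilon_2=2\varepsilon_1(1-\varepsilon_1)$. So in both settings the factor $2$ is optimal: for no $c<2$ does the efficiency of Fourier sampling extend to all constants with $\varepsilon_2\ge c\,\varepsilon_1$.

To our knowledge, the only earlier quantum lower bounds for tolerant junta testing of Boolean functions are inherited from standard testing. The best is $\Omega(\sqrt k)$ for $n\ge 2k$~\cite{BGY}; see also~\cite{BKT,KMSS}. That bound does not depend on $\tau_1$, so it cannot locate a threshold. By Theorem~\ref{thm:main}, it does not extend to constant $n-k$.

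\subsection{Proof Overview}

\subsubsection{Adaptive Lower Bound}

Dropping a set $U$ of variables partitions the cube into subcubes. The best correlation with a function that ignores $U$ is the mean absolute bias of $f$ on these subcubes, whereas Fourier sampling measures the mean squared bias. There are two extreme ways to have mean squared bias $\tau^2$. A \emph{dense} table of signs always has bias $\pm\tau$. A \emph{sparse} table is constant with probability $\tau^2$ and balanced otherwise. They give correlations $\tau$ and $\tau^2$, and they can be sampled so that any two entries have the same joint law in both cases.

We split the variables into $N=\Theta(k)$ blocks of constant size. We want every block to look sparse in a ``no'' instance, and one hidden block to look dense in a ``yes'' instance. Moment matching also underlies recent quantum lower bounds for standard junta testing~\cite{BGY,KMSS}. Here, however, the fourth moments already differ, and a constant number of queries suffices to classify any given block. The difficulty has to lie in examining many blocks at once.

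\paragraph{An Unsuccessful Attempt.}
The obvious construction is $f(a,x)=\prod_{i}F_{a,i}(x_i)$. Here $a$ is an address, $x_i$ is the content of block $i$, and the $F_{a,i}$ are independent tables. A tester can fix $a$, and then one query prepares a product state whose $i$th factor encodes $F_{a,i}$. From $O(\log k)$ copies it learns all of these tables up to sign.

\paragraph{Our Strategy.}
The attack depends on getting many copies of the same tables. We prevent this by letting the blocks themselves generate the address. The function is computed by a decision tree that reads block $i$ at level $i$, and every node has its own table. At each node, a small random set of symbols are \emph{exits}. All other symbols lead to one common child, and each exit leads to a child of its own.

Changing one block rarely changes the path, so the subcubes still look like the tables. Changing many blocks almost always changes the path, and after that all tables are fresh.

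\paragraph{Indistinguishability.}
The intuition above is classical, and a single quantum query does involve all $N$ levels. We hold the random tree in superposition and view the exits in the Fourier basis, as in Zhandry's compressed oracle method~\cite{Zhandry} (see~\cite{HM} for biased distributions). A query \emph{revisits} a node if it reads one symbol there while the state already depends on another symbol of that node.

The key estimate is that the $t$th query revisits only $\tilde O(t^2)$ nodes on average, with merely logarithmic dependence on $N$. Its proof uses the heavy--light decomposition of Sleator and Tarjan~\cite{ST}. The state depends on at most $tN$ nodes, so a path can turn towards the smaller share of them only logarithmically often. We show that a query creates new double dependencies only through interference with these rare turns.

It follows that a random level is almost never revisited. We then construct a contraction that maps the ``no'' run of the tester to the ``yes'' run, with an error arising only from revisits at the hidden level. This step needs only that the two kinds of table agree on pairs of entries.

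\subsubsection{Non-Adaptive Lower Bound}

For Theorem~\ref{thm:nonadaptive} we use one hidden block of $k$ variables, and stretch each table entry over a band of Hamming weights. The bands are $\Omega(\sqrt k)$ apart. As in the classical lower bounds of~\cite{PRW,CDLNS}, a fixed tuple of queries is unlikely to read two entries of one table. A quantum acceptance probability involves two such tuples at a time, so agreement on pairs is again what is needed.

\subsection{Future Directions}

Our adaptive lower bound is polynomial in $k$, so it leaves the following form of Tal and Yuan's question open.

\begin{question}
For unrestricted $n$, are there constants $\tau_1^2<\tau_2<\tau_1$ that admit an adaptive quantum tester with $\poly(k)$ queries?
\end{question}

A negative answer would also give a super-polynomial classical lower bound at constant gap, which is a well-known open problem. By Theorem~\ref{thm:nonadaptive}, a positive answer would require adaptivity. It would also be interesting to find the true exponent of $k$ above the parabola. We do not expect $1/4$ to be optimal.

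\subsection{Organization}

Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:lower} proves the polynomial quantum lower bounds. Section~\ref{sec:tester} gives the testers and the remaining bounds of Theorem~\ref{thm:main}. Section~\ref{sec:nonadaptive} proves Theorem~\ref{thm:nonadaptive}.

\section{Preliminaries}\label{sec:prelim}

We write $\log$ for the base-$2$ logarithm and $\chi(y)=(-1)^{\sum_jy_j}$ for parity. Throughout, $k$ is sufficiently large. We use Hoeffding's inequality in the following form: an average of $M$ independent $[0,1]$-valued variables deviates from its mean by more than $\zeta$ with probability at most $2e^{-2M\zeta^2}$.

\paragraph{Juntas.}
For $U\subseteq[n]$, let $P_Uf$ be obtained from $f$ by averaging over the variables in $U$. Norms of functions on the cube refer to the uniform measure. The following facts are standard; see~\cite{ITW,TY}. For $f:\{0,1\}^n\to\{\pm1\}$,
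\begin{equation}\label{eq:basic}
\corr(f,\cJ_k)=\max_{|U|=n-k}\|P_Uf\|_1,
\qquad
\|P_Uf\|_2^2=\sum_{S\cap U=\emptyset}\hat f(S)^2 .
\end{equation}
If $V\subseteq U$, then $\|P_Uf\|_1\le\|P_Vf\|_1$. Adding dummy variables does not change $\corr(f,\cJ_k)$. Thus a lower bound for $n=k+b$ holds for all $n\ge k+b$.

\paragraph{Blocks and Addresses.}
Several of our constructions share one layout. Let $b$ be a constant, $n=k+b$, and $\Sigma=\{0,1\}^b$. An input is $x=(y,x_1,\dots,x_N)$, with $N=\lfloor k/(2b)\rfloor$ \emph{blocks} $x_i\in\Sigma$. The remaining variables $y$, of which there are at least $k/2$, are \emph{address variables}.

For $u\le\sqrt k$, choose $u$ disjoint groups of address variables, each of odd size between $\sqrt k/4$ and $\sqrt k/2$. Let $\addr(y)\in\{0,1\}^u$ list their majorities. Given functions $f_a:\Sigma^N\to\{\pm1\}$ for $a\in\{0,1\}^u$, we \emph{assemble} them into
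\[
f(x)=\chi(y)\,f_{\addr(y)}(x_1,\dots,x_N).
\]
Addressing is a standard device in junta lower bounds~\cite{AS,BGY}, and addresses of small influence are used in~\cite{BDK}.

\begin{fact}\label{fact:address}
If $U$ contains an address variable, then $\|P_Uf\|_1=O(k^{-1/4})$. Otherwise $\|P_Uf\|_1=2^{-u}\sum_a\|P_Uf_a\|_1$.
\end{fact}
\begin{proof}
Flipping an address variable negates $f$ unless it changes $\addr(y)$, which happens with probability $O(k^{-1/4})$. The second statement holds because $\addr(y)$ is uniform.
\end{proof}

\paragraph{Quantum Query Algorithms.}
The query operator is $O|x,z\rangle=f(x)^z|x,z\rangle$ with $z\in\{0,1\}$, and it acts trivially on a workspace. A $q$-query algorithm has states
\[
\psi_0=W_0|0\rangle,\qquad \psi_{t+1}=W_{t+1}O\psi_t\quad(0\le t<q),
\]
where the unitaries $W_t$ do not depend on $f$. It accepts with probability $\|\Pi\psi_q\|^2$ for a fixed projector $\Pi$. A \emph{non-adaptive} algorithm applies $O^{\otimes q}$ once to an arbitrary fixed state of $q$ query registers and a workspace, and then measures.

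One query suffices to sample a set $S$ with probability $\hat f(S)^2$~\cite{BV}. We also need the usual hybrid bound.

\begin{fact}[\cite{BBBV}]\label{fact:bbbv}
Fix $f$, and let $f'$ be random with $\Pr[f'(x)\ne f(x)]\le\eta$ for each $x$. The acceptance probabilities of a $q$-query algorithm on $f$ and on $f'$ differ by at most $4q\sqrt\eta$ in expectation.
\end{fact}
\begin{proof}
Let $Q$ project onto the query points where $f$ and $f'$ differ, and let $\psi_t$ be the states of the run on $f$. The final states are at distance at most $2\sum_{t<q}\|Q\psi_t\|$, and $\E\|Q\psi_t\|^2\le\eta$.
\end{proof}

\section{Adaptive Quantum Lower Bound}\label{sec:lower}

In this section we prove the following theorem.

\begin{theorem}\label{thm:lower}
Let $0<\tau_2<\tau_1<1$ be constants, and suppose that some dyadic rational $\tau$ satisfies $\tau_1\le\tau\le\sqrt{\tau_2}$. There is a constant $b$ such that every quantum $(k,\tau_1,\tau_2)$-tester for $n\ge k+b$ variables makes $k^{\Omega(1)}$ queries. If $\tau_2>\tau_1^2$, it makes $\Omega((k/\log k)^{1/4})$ queries.
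\end{theorem}

We define the hard distributions in Section~\ref{sec:hard}, prove them indistinguishable in Section~\ref{sec:indist}, and choose the parameters in Section~\ref{sec:together}.

\subsection{Hard Distributions}\label{sec:hard}

Fix a dyadic rational $\tau\in(0,1)$ and put $\beta=\tau^2+(1-\tau^2)/\sqrt2<1$. Choose an integer $m\ge2$ so large that, with $b=m^2$,
\begin{equation}\label{eq:m}
2^{b-1}\tau\in\mathbb Z,\qquad \beta^m\le\tau^2,\qquad \beta\,(\tau^2+2^{-m/2})\le\tau^2 .
\end{equation}
A \emph{table} is a function $F:\Sigma\to\{\pm1\}$, where $\Sigma=\{0,1\}^b$. We write $\avg F$ for its mean.

\begin{definition}\label{def:tables}
The distribution $\cP_\yes$ is uniform over the tables with $|\avg F|=\tau$. A table from $\cP_\no$ is a uniformly random constant table with probability $\tau^2$. Otherwise it is uniform over the tables with $\avg F=0$.
\end{definition}

\begin{claim}\label{claim:pairs}
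For all $s,s'\in\Sigma$, the pair $(F(s),F(s'))$ has the same law under $\cP_\yes$ and $\cP_\no$.
\end{claim}
\begin{proof}
Both distributions are invariant under negation and under permutations of $\Sigma$, and both have $\E(\avg F)^2=\tau^2$. So in both, $\E F(s)=0$ and $\E F(s)F(s')=(|\Sigma|\tau^2-1)/(|\Sigma|-1)$ for $s\neq s'$. These moments determine the law of a pair of signs.
\end{proof}

We use the layout of Section~\ref{sec:prelim} with $u=\lfloor\sqrt k\rfloor$. Each address $a$ has its own rooted tree. The internal vertices, which we call \emph{nodes}, lie on levels $1,\dots,N$. Each node $v$ has a child $(v,*)$ and a further child $(v,s)$ for every $s\in\Sigma$.

Each node carries a table $F_v$ and a \emph{mask} $C_v:\Sigma\to\{0,1\}$. The symbols with $C_v(s)=0$ are its \emph{exits}. The \emph{label} of $v$ is the pointwise product $g_v=F_vC_v\in\{0,\pm1\}^\Sigma$.

To compute $f_a(x_1,\dots,x_N)$, start at the root of tree $a$ with the value $+1$. At a node $v$ on level $i$, do the following.
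\begin{itemize}
\item If $g_v(x_i)\ne0$, multiply the value by $g_v(x_i)$ and move to $(v,*)$.
\item If $g_v(x_i)=0$, keep the value and move to $(v,x_i)$.
\end{itemize}
The output is the value after level $N$. Let $f$ be assembled from these functions. Note that $f$ is determined by the labels, and that the path of an input is determined by the masks.

\begin{definition}\label{def:hard}
Let $0<p\le1/2$. All tables and mask bits are independent, and each mask bit is $0$ with probability $p$.
\begin{itemize}
\item In $\cD_\no$, every table is drawn from $\cP_\no$.
\item In $\cD_i$, for $i\in[N]$, the tables on level $i$ of every tree are drawn from $\cP_\yes$, and all other tables from $\cP_\no$.
\item $\cD_\yes$ is the uniform mixture of $\cD_1,\dots,\cD_N$.
\end{itemize}
\end{definition}

\begin{claim}\label{claim:corr}
Let $\zeta=b2^bp$, let $a$ be an address, and let $U$ be a set of $b$ block variables. Under $\cD_\no$ we have $\E\|P_Uf_a\|_1\le\tau^2+\zeta$. If $U$ is block $i$, then under $\cD_i$ we have $\E\|P_Uf_a\|_1\ge\tau-\zeta$.
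\end{claim}
\begin{proof}
Fix $x\in\Sigma^N$, and let $v_j$ be the level-$j$ node on its path in tree $a$. Let $J$ be the set of blocks that meet $U$. The node $v_j$ is determined by the masks on earlier levels. Hence, with probability at least $1-\zeta$, no node $v_j$ with $j\in J$ has an exit.

Condition on masks for which this holds. The tables remain independent, with their original laws. All inputs that agree with $x$ outside $U$ follow the same path, so
\[
|P_Uf_a(x)|=\prod_{j\in J}\Big|\frac1{|Q_j|}\sum_{s\in Q_j}F_{v_j}(s)\Big|,
\]
where $Q_j\subseteq\Sigma$ consists of the symbols that agree with $x_j$ outside $U$. If $U$ is block $i$, this equals $\tau$ under $\cD_i$ and has expectation $\tau^2$ under $\cD_\no$.

It remains to bound the expectation under $\cD_\no$ when $|J|\ge2$. Distinct entries of a uniform balanced table are negatively correlated. So the $j$th factor has expectation at most $\tau^2+(1-\tau^2)|Q_j|^{-1/2}\le\beta$. If $|J|\ge m$, the product has expectation at most $\beta^m$. Otherwise some block contains at least $m$ variables of $U$, and the expectation is at most $\beta(\tau^2+2^{-m/2})$. Both bounds are at most $\tau^2$ by~\eqref{eq:m}.
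\end{proof}

\subsection{Indistinguishability}\label{sec:indist}

\begin{lemma}\label{lem:indist}
For every quantum algorithm that makes $q\ge1$ queries,
\[
\sqrt{\Pr_{\cD_\yes}[\mathrm{accept}]}\le\sqrt{\Pr_{\cD_\no}[\mathrm{accept}]}+6\,p^{-|\Sigma|}\,q^2\sqrt{\frac{\log(qN+1)}{N}} .
\]
\end{lemma}

The only property of $\cP_\yes$ and $\cP_\no$ used in the proof is Claim~\ref{claim:pairs}. Put $\Lambda=\log(qN+1)$.

We view each state $\psi_t$ as a vector-valued function of the tables and masks. Such functions form a Hilbert space with inner product $\E\langle\psi,\varphi\rangle$, where the expectation is under $\cD_\no$. In this space $\|\psi_t\|=1$, and $O$ and the $W_t$ are unitary.

For a query point $x$ and a node $v$ on level $i$, write $x_v=x_i$. We use four families of orthogonal projectors. The last two are controlled by the query register $x$.
\begin{itemize}
\item $D_{v,s}=I-\E_{C_v(s)}$, where $\E_{C_v(s)}$ averages over that mask bit. These projectors commute. In a joint eigenspace, we call the bit $(v,s)$ \emph{recorded} if $D_{v,s}=1$.
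\item $B_v$ projects onto the span of the eigenspaces in which at least two bits of $v$ are recorded.
\item $X_v$ projects onto the span of those in which some bit $(v,s)$ with $s\ne x_v$ is recorded. Equivalently, $I-X_v$ averages over all the bits $C_v(s)$ with $s\ne x_v$.
\item $R_v$ multiplies by the indicator that the path of $x$, in tree $\addr(y)$, passes through $v$.
\end{itemize}
Define
\[
\Phi_t=\sum_v\|B_v\psi_t\|^2,\qquad
e_{t,i}=\sum_{v\text{ on level }i}\|R_vX_v\psi_t\|^2,\qquad
e_t=\sum_{i=1}^Ne_{t,i}.
\]
Thus $e_t$ is the expected number of nodes that query $t+1$ revisits.

\begin{claim}[Few revisits]\label{claim:revisit}
For $0\le t<q$, we have $e_t\le4(t+1)^2\Lambda/p^2$.
\end{claim}
\begin{proof}
We prove the two inequalities
\begin{equation}\label{eq:two}
e_t\le\frac2p\,(\Phi_t+\Lambda),\qquad \Phi_{t+1}\le\Phi_t+2\sqrt{\Lambda e_t}.
\end{equation}

\emph{Sectors.} Decompose the Hilbert space into orthogonal \emph{sectors} by fixing the query $(x,z)$, all the tables, and which of the bits $(v,s)$ with $s\ne x_v$ are recorded. A vector in a sector is a workspace-valued function of the remaining bits $c_v=C_v(x_v)$. All the projectors above preserve each sector. So does $O$, which acts as multiplication by a $\pm1$-valued function of $(c_v)_v$.

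Fix a sector, and write $D_v=D_{v,x_v}$. Let $E$ be the set of nodes for which $X_v=I$ on this sector. Let $E_1\subseteq E$ consist of the nodes with exactly one recorded bit $(v,s)$, $s\ne x_v$. On the sector,
\begin{equation}\label{eq:B}
B_v=0\ \text{ for }v\notin E,\qquad B_v=D_v\ \text{ for }v\in E_1,\qquad B_v=I\ \text{ for }v\in E\setminus E_1 .
\end{equation}

The value $f(x)$ is a sum over paths, and each term depends only on the $N$ nodes of its path. So $\psi_t$ is a sum of terms that each depend on at most $tN$ nodes. Since $X_v$ annihilates any term that does not depend on $v$, the state $\psi_t$ is supported on sectors with $|E|\le qN$. We consider only these sectors from now on.

\emph{Light turns.} Let $w(v)$ be the number of nodes of $E$ in the subtree rooted at $v$, counting $v$ itself. The two values of $c_v$ lead to the two distinct children $(v,*)$ and $(v,x_v)$. The \emph{light} value is the one whose child has smaller $w$, with ties broken arbitrarily. Let $L_v$ multiply by the indicator that $c_v$ has its light value.

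Along a path, $w+1$ starts at no more than $qN+1$, never increases, and stays at least $1$. It falls by a factor of at least $2$ at each light turn from a node of $E$. Therefore
\begin{equation}\label{eq:light}
\sum_{v\in E}R_vL_v\preceq\Lambda I .
\end{equation}

\emph{The first inequality.} On the two-dimensional space of functions of $c_v$, both $D_v$ and $L_v$ have rank one. Let $r\ge p$ be the probability of the light value. Unit vectors spanning their ranges have squared inner product $1-r$. The least eigenvalue of $D_v+L_v$ is therefore $1-\sqrt{1-r}\ge p/2$.

The projector $R_v$ involves only proper ancestors of $v$, so it commutes with $D_v$ and $L_v$. For $v\in E$ we have $D_v\preceq B_v$ by~\eqref{eq:B}, and hence
\[
R_v\preceq\frac2p\,(R_vD_v+R_vL_v)\preceq\frac2p\,(B_v+R_vL_v).
\]
Sum over $v\in E$, apply~\eqref{eq:light}, and evaluate on the components of $\psi_t$ in all sectors. This gives the first inequality of~\eqref{eq:two}.

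\emph{The second inequality.} The projector $B_v$ does not act on the registers of the algorithm, so it commutes with $W_{t+1}$. Thus
\[
\Phi_{t+1}-\Phi_t=\sum_v\langle\psi_t,(OB_vO-B_v)\psi_t\rangle .
\]
By~\eqref{eq:B}, only the nodes $v\in E_1$ contribute within a sector. Each contributes through $\Delta_v=OD_vO-D_v$, which has three properties.
\begin{enumerate}
\item $\|\Delta_v\|\le1$, since $\Delta_v$ is a difference of two projectors.
\item $\Delta_v=R_v\Delta_vR_v$. Indeed, $R_v$ commutes with $O$ and $D_v$, and $f(x)$ does not depend on $c_v$ when the path avoids $v$.
\item $L_v\Delta_vL_v=(I-L_v)\Delta_v(I-L_v)=0$. Indeed, $L_vD_vL_v$ is a scalar multiple of $L_v$, while $O$ commutes with $L_v$ and $O^2=I$. The same argument applies to $I-L_v$.
\end{enumerate}
For the component $\psi$ of $\psi_t$ in the sector, these give
\[
\langle\psi,\Delta_v\psi\rangle\le2\,\|R_vL_v\psi\|\,\|R_v\psi\| .
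\]
Summed over all sectors and all $v\in E$, the squares $\|R_vL_v\psi\|^2$ total at most $\Lambda$ by~\eqref{eq:light}, and the squares $\|R_v\psi\|^2$ total $e_t$. Cauchy--Schwarz gives the second inequality of~\eqref{eq:two}.

\emph{Conclusion.} Together, the two inequalities give
\[
\sqrt{\Phi_{t+1}+\Lambda}\le\sqrt{\Phi_t+\Lambda}+\sqrt{2\Lambda/p}.
\]
Since $\Phi_0=0$, we get $\Phi_t+\Lambda\le2(t+1)^2\Lambda/p$. The claim follows from the first inequality of~\eqref{eq:two}.
\end{proof}

Claim~\ref{claim:revisit} concerns the masks, whereas our two distributions differ in the tables. The next claim connects them. An exit erases a table entry, so dependence on an entry forces dependence on its mask bit.

Let $\psi_t^{[v]}$ be the following function of the labels. On the part of the state where the query register holds $x$, it is $\psi_t$ evaluated after replacing $g_v(s)$ by $0$ for all $s\ne x_v$. Put
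\[
\varphi_{t,i}=\sum_{v\text{ on level }i}R_v\psi_t^{[v]} .
\]

\begin{claim}\label{claim:erase}
$\|\psi_t-\varphi_{t,i}\|^2\le2p^{1-|\Sigma|}\,e_{t,i}$.
\end{claim}
\begin{proof}
Fix $v$ and $x$, and fix all the randomness except $C=(C_v(s))_{s\ne x_v}$. Let $h(C)$ be the component of $\psi_t$ with query point $x$. The corresponding component of $\psi_t^{[v]}$ is $h(0)$. For an independent copy $C'$ of $C$,
\[
\E\|h(C)-\E h\|^2=\tfrac12\,\E\|h(C)-h(C')\|^2\ge\tfrac12\,p^{|\Sigma|-1}\,\E\|h(C)-h(0)\|^2 .
\]
As $R_v$ does not depend on $C$, this gives $\|R_v(\psi_t-\psi_t^{[v]})\|^2\le2p^{1-|\Sigma|}\|R_vX_v\psi_t\|^2$. The projectors $R_v$ on level $i$ are mutually orthogonal and sum to $I$. Summing over them proves the claim.
\end{proof}

\begin{claim}\label{claim:transfer}
For each $i\in[N]$,
\[
\sqrt{\Pr_{\cD_i}[\mathrm{accept}]}\le\sqrt{\Pr_{\cD_\no}[\mathrm{accept}]}+2\sum_{t<q}\|\psi_t-\varphi_{t,i}\| .
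\]
\end{claim}
\begin{proof}
Let $\mu_\no$ and $\mu_\yes$ be the laws of a label $g$ whose table comes from $\cP_\no$ and $\cP_\yes$, respectively. By Claim~\ref{claim:pairs}, they agree on every pair of entries.

Let $\mathcal S$ be the space of functions of the form $\sum_{s\in\Sigma}h_s(g(s))$. The $L^2$ norm of such a function involves only pairs of entries, so it is the same under both laws. Define $\Gamma:L^2(\mu_\no)\to L^2(\mu_\yes)$ by projecting orthogonally onto $\mathcal S$ and regarding the result as an element of $L^2(\mu_\yes)$. Then $\Gamma$ is well defined, has norm at most $1$, and fixes every function of a single entry $g(s)$.

Let $\cH_\no$ and $\cH_i$ be the spaces of vector-valued functions of all the labels, with the norms $\|\cdot\|$ and $\|\cdot\|_{(i)}$ given by $\cD_\no$ and $\cD_i$. The function $\psi_t$ belongs to both, and $O$ is unitary on both. Let $\Gamma_i:\cH_\no\to\cH_i$ apply $\Gamma$ to the label of every node on level $i$. It has norm at most $1$, fixes $\psi_0$, and commutes with $\Pi$ and with each $W_t$.

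We claim that
\begin{equation}\label{eq:commute}
\Gamma_iO\varphi_{t,i}=O\Gamma_i\varphi_{t,i}.
\end{equation}
To see this, fix the query $(x,z)$ and all labels outside level $i$. They determine the level-$i$ node $v$ on the path of $x$. Now $O$ multiplies by a function of $g_v(x_v)$ alone. Also, $\varphi_{t,i}$ is a sum of terms of the form $h(g_v(x_v))\,h'$, where $h'$ depends only on the other labels on level $i$. On such a term, $O$ changes only $h$ and $\Gamma_i$ changes only $h'$. This proves~\eqref{eq:commute}.

Put $d_t=\|\Gamma_i\psi_t-\psi_t\|_{(i)}$, so that $d_0=0$. Using~\eqref{eq:commute},
\[
d_{t+1}=\|\Gamma_iO\psi_t-O\psi_t\|_{(i)}
\le\|(\Gamma_iO-O\Gamma_i)(\psi_t-\varphi_{t,i})\|_{(i)}+d_t
\le2\|\psi_t-\varphi_{t,i}\|+d_t .
\]
Finally, $\|\Pi\psi_q\|_{(i)}\le\|\Gamma_i\Pi\psi_q\|_{(i)}+d_q\le\|\Pi\psi_q\|+d_q$, which is the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:indist}]
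Take the root mean square of Claim~\ref{claim:transfer} over $i\in[N]$. By Minkowski's inequality and Claims~\ref{claim:erase} and~\ref{claim:revisit}, the error term is at most
\[
2\sum_{t<q}\sqrt{\frac{2p^{1-|\Sigma|}e_t}{N}}
\le4\sqrt2\,p^{-(|\Sigma|+1)/2}\sqrt{\frac\Lambda N}\,\sum_{t<q}(t+1)
\le6\,p^{-|\Sigma|}q^2\sqrt{\frac\Lambda N}.\qedhere
\]
\end{proof}

\subsection{Putting Everything Together}\label{sec:together}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
It suffices to treat $n=k+b$.

\emph{Above the parabola.} Suppose that $\tau_2>\tau_1^2$. Choose a dyadic $\tau$ strictly between $\tau_1$ and $\sqrt{\tau_2}$, and choose $b$ by~\eqref{eq:m}. Let $p$ be a constant so small that $\zeta=b2^bp$ satisfies $\tau-2\zeta\ge\tau_1$ and $\tau^2+2\zeta\le\tau_2$.

Under $\cD_\no$ and under each $\cD_i$, the $2^u$ functions $f_a$ are independent. Apply Fact~\ref{fact:address}, Hoeffding's inequality, and a union bound. Except with probability $2n^b\exp(-2^{u+1}\zeta^2)=o(1)$, the value $\|P_Uf\|_1$ is within $\zeta$ of its mean for every set $U$ of $b$ block variables. Sets that contain an address variable give $\|P_Uf\|_1=o(1)$.

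By Claim~\ref{claim:corr} and~\eqref{eq:basic}, with probability $1-o(1)$ we have $\corr(f,\cJ_k)\le\tau_2$ under $\cD_\no$, and $\corr(f,\cJ_k)\ge\tau_1$ under $\cD_\yes$. For a tester, the error term of Lemma~\ref{lem:indist} must therefore be at least $\sqrt{2/3}-\sqrt{1/3}-o(1)$. Since $N=\Theta(k)$, this forces $q=\Omega((k/\log k)^{1/4})$.

\emph{On the parabola.} Now let $\tau=\tau_1=\sqrt{\tau_2}$ be dyadic, and choose $b$ by~\eqref{eq:m}. Take
\[
p=k^{-1/(4|\Sigma|)},\qquad \zeta=b2^bp,\qquad \eta=\frac{2\zeta}{\tau^2(1-\tau)} .
\]
Modify the distributions by replacing each $f_a$ independently with probability $\eta$. In $\cD_\no$, replace it by the parity of all block variables. In $\cD_i$, replace it by the constant $1$. The two bounds of Claim~\ref{claim:corr} become
\[
(1-\eta)(\tau^2+\zeta)\le\tau^2-\zeta
\qquad\text{and}\qquad
(1-\eta)(\tau-\zeta)+\eta\ge\tau+\zeta .
\]
The failure probability in the concentration bound is still $o(1)$. So the modified distributions give valid ``no'' and ``yes'' instances with probability $1-o(1)$.

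Suppose that $q\le k^{1/(16|\Sigma|)}$. By Fact~\ref{fact:bbbv}, the modification changes each acceptance probability by at most $4q\sqrt\eta=o(1)$. The error term of Lemma~\ref{lem:indist} is $O(q^2k^{-1/4}\sqrt{\log k})=o(1)$. Hence no $q$-query algorithm is a tester.
\end{proof}

\section{Testers and the Remaining Bounds}\label{sec:tester}

The quantum tester is that of~\cite{BLYYZ,TY}, with a union bound over the dropped sets. The term $\delta^2$ below is what handles the non-dyadic points of the parabola.

\begin{lemma}\label{lem:tester}
Let $\ell=n-k\ge1$, and let $\delta$ be the distance from $\tau_1$ to $2^{1-\ell}\mathbb Z$. If $\gamma=\tau_1^2+\delta^2-\tau_2$ is positive, then there is a non-adaptive quantum $(k,\tau_1,\tau_2)$-tester with $O(\gamma^{-2}\ell\log n)$ queries.
\end{lemma}
\begin{proof}
By~\eqref{eq:basic}, a Fourier sample avoids $U$ with probability $\|P_Uf\|_2^2$. So $O(\gamma^{-2}\ell\log n)$ samples estimate this value within $\gamma/3$ for all $\ell$-sets $U$, with probability at least $2/3$. Accept if some estimate exceeds $\tau_2+\gamma/2$.

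If $\|P_Uf\|_1\le\tau_2$, then $\|P_Uf\|_2^2\le\tau_2$ because $|P_Uf|\le1$. Suppose instead that $\|P_Uf\|_1\ge\tau_1$. Since $P_Uf$ takes values in $2^{1-\ell}\mathbb Z$,
\[
\|P_Uf\|_2^2=\E\big(|P_Uf|-\tau_1\big)^2+2\tau_1\|P_Uf\|_1-\tau_1^2\ge\delta^2+\tau_1^2=\tau_2+\gamma.\qedhere
\]
\end{proof}

The matching lower bound is an application of the polynomial method~\cite{BBCMW}.

\begin{lemma}\label{lem:log}
For constants $0<\tau_2<\tau_1<1$ and $n\ge k+1$, every quantum $(k,\tau_1,\tau_2)$-tester makes $\Omega(\log k)$ queries.
\end{lemma}
\begin{proof}
Use the layout with $b=1$. Let $\lambda=\tau_2/2$, and let $M=2^u$ be the least power of two that is at least $\lambda^{-2}\ln N$. For a matrix $A\in\{0,1\}^{M\times N}$, assemble $f$ from the functions $f_a(x)=(-1)^{\sum_iA_{a,i}x_i}$. Then $\|P_{\{i\}}f\|_1$ is the fraction of zeros in column $i$.

In the ``no'' distribution, the entries of $A$ are independent and equal $0$ with probability $\lambda$. By Hoeffding's inequality and Fact~\ref{fact:address}, $\corr(f,\cJ_k)\le\tau_2$ with probability $1-o(1)$. In the ``yes'' distribution, a uniformly random column is then set to zero, which makes $f$ a $k$-junta.

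Put $\xi_{a,i}=\mathbf 1[A_{a,i}=0]/\lambda-1$. The likelihood ratio of the ``yes'' to the ``no'' distribution is
\[
1+\frac1N\sum_{i\in[N]}\ \sum_{\emptyset\ne J\subseteq\{0,1\}^u}\ \prod_{a\in J}\xi_{a,i}.
\]
Under the ``no'' distribution these products are orthogonal, with squared norms at most $\lambda^{-|J|}$. The acceptance probability of a $q$-query algorithm lies in $[0,1]$ and is a sum of functions of at most $2q$ rows each. It is therefore orthogonal to the products with $|J|>2q$. By Cauchy--Schwarz, when $2q\le M$ the squared advantage is at most
\[
\frac1N\sum_{j\le2q}\binom Mj\lambda^{-j}\le\frac1N\Big(\frac{eM}{2q\lambda}\Big)^{2q}.
\]
As $M=\Theta(\log N)$, this is $o(1)$ when $q\le c\log N$ for a small enough constant $c>0$.
\end{proof}

The classical lower bound uses the communication method of Blais, Brody, and Matulef~\cite{BBM}.

\begin{lemma}\label{lem:classical}
For constants $0<\tau_2<\tau_1<1$ there is a constant $b$ such that every classical $(k,\tau_1,\tau_2)$-tester for $n\ge k+b$ makes $\Omega(k)$ queries.
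\end{lemma}
\begin{proof}
Take $b=2r$ with $r\ge2$ and $2^{-r}\le\tau_2$, and identify $\Sigma$ linearly with $\mathbb F_{2^r}^2$. For $\alpha\ne0$, the function $h_\alpha(s,s')=(-1)^{\mathrm{Tr}(\alpha ss')}$ is bent, meaning that all its Fourier coefficients have the same absolute value. Fix distinct nonzero $\alpha,\alpha'$, so that $h_\alpha h_{\alpha'}=h_{\alpha+\alpha'}$ is also bent.

Alice holds $A\subseteq[N]$ and Bob holds $A'\subseteq[N]$. Define
\[
f(x)=\chi(y)\prod_{i\notin A}h_\alpha(x_i)\prod_{i\notin A'}h_{\alpha'}(x_i).
\]
If $A$ and $A'$ intersect, then $f$ ignores a block and is a $k$-junta. Otherwise $f$ is $\chi(y)$ times a bent function of the block variables. In that case, let $|U|=b$. If $U$ contains an address variable, then $P_Uf=0$. If not, then $\|P_Uf\|_1\le\|P_Uf\|_2=2^{-r}\le\tau_2$.

The players can answer each query with two bits of communication. Set disjointness on $[N]$ needs $\Omega(N)$ bits, even with shared randomness~\cite{KS,Razborov}.
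\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\ell_0$ be at least the constant $b$ of Lemma~\ref{lem:classical}, and at least that of Theorem~\ref{thm:lower} when it applies. A classical tester can query the Hamming balls of radius $\ell$ around $O(\log k)$ random points. This estimates $\|P_Uf\|_1$ for all $\ell$-sets $U$ with $O(k^\ell\log k)$ queries. Together with Lemma~\ref{lem:classical}, this gives the first item.

Suppose that $\tau_2<\tau_1^2$, or that $\tau_2=\tau_1^2$ and $\tau_1$ is not dyadic. Then $\gamma$ in Lemma~\ref{lem:tester} is a positive constant, so Lemmas~\ref{lem:tester} and~\ref{lem:log} give $\Theta(\log k)$. Theorem~\ref{thm:lower} covers all other cases.
\end{proof}

\section{Non-Adaptive Quantum Lower Bound}\label{sec:nonadaptive}

We now prove Theorem~\ref{thm:nonadaptive}. It suffices to treat $n=2k$. Choose a dyadic $\tau$ strictly between $\tau_1$ and $\sqrt{\tau_2}$, and take $\Sigma,\cP_\yes,\cP_\no$ from Section~\ref{sec:hard}. Fix a constant $\theta>0$ with $\tau-2\theta\ge\tau_1$ and $\tau^2+4\theta\le\tau_2$.

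\paragraph{Hard Distributions.}
Choose disjoint compact intervals $I_s\subset\mathbb R$ for $s\in\Sigma$, each of standard Gaussian measure $(1-\theta/2)/|\Sigma|$. For $w\in\{0,1\}^k$ of Hamming weight $|w|$, put $\pi(w)=s$ if $(2|w|-k)/\sqrt k\in I_s$. Put $\pi(w)=\bot$ if there is no such $s$.

By the central limit theorem, each symbol of $\Sigma$ has probability between $(1-\theta)/|\Sigma|$ and $1/|\Sigma|$. Strings mapped to different symbols of $\Sigma$ are at Hamming distance at least $d$, for some $d=\Omega(\sqrt k)$.

Draw a uniformly random $k$-set $T\subseteq[2k]$, and write an input as $(y,w)$ with $y\in\{0,1\}^T$ and $w\in\{0,1\}^{\overline T}$. Draw independent tables $F_y$, from $\cP_\yes$ in the ``yes'' case and from $\cP_\no$ in the ``no'' case. Set
\[
f(y,w)=\begin{cases}F_y(\pi(w))&\text{if }\pi(w)\ne\bot,\\ 1&\text{otherwise.}\end{cases}
\]

\begin{claim}\label{claim:nacorr}
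In the ``yes'' case, $\corr(f,\cJ_k)\ge\tau_1$. In the ``no'' case, $\corr(f,\cJ_k)\le\tau_2$ with probability $1-o(1)$.
\end{claim}
\begin{proof}
For every $y$, the value of $P_{\overline T}f$ at $y$ is within $2\theta$ of $\avg F_y$. This proves the first statement. With Hoeffding's inequality, it also shows that in the ``no'' case $\|P_{\overline T}f\|_1\le\tau^2+3\theta$ with probability $1-o(1)$.

Fix a constant $j$ with $2^{-j/2}\le\theta$, and let $V\subseteq T$ have size $j$. Wherever $\pi(w)\ne\bot$, the value of $P_Vf$ is an average of $2^j$ independent uniform signs. So $\E\|P_Vf\|_1\le2\theta$. Moreover, $\|P_Vf\|_1$ is an average of $2^{k-j}$ independent variables in $[0,1]$. With probability $1-o(1)$, it is at most $3\theta$ for all such $V$.

Assume that both events hold, and let $|U|=k$. If $|U\cap T|\ge j$, then $\|P_Uf\|_1\le3\theta\le\tau_2$. Otherwise $U$ misses fewer than $j$ variables of $\overline T$. Fixing these variables changes the law of $|w|$ by $O(k^{-1/2})$ in total variation. Hence
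\[
\|P_Uf\|_1\le\|P_{U\setminus T}f\|_1\le\|P_{\overline T}f\|_1+o(1)\le\tau_2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nonadaptive}]
Write the state before the queries as $\psi=\sum_X|X\rangle|\psi_X\rangle$, where $X$ ranges over tuples of $q$ query points with their control bits. The queries multiply the $X$ term by a sign $f(X)$, which is a product of values of $f$.

Call $X$ \emph{good} for $T$ if no two of its points agree on $T$ while being at distance at least $d$. A random $T$ avoids a fixed set of at least $d$ coordinates with probability at most $2^{-d}$. Split $\psi=\psi_{\mathrm{good}}+\psi_{\mathrm{bad}}$ according to $T$. Then $\E_T\|\psi_{\mathrm{bad}}\|^2\le q^22^{-d}$.

Fix $T$. For good $X$, the sign $f(X)$ involves at most one entry of each table. For good $X$ and $X'$, the product $f(X)f(X')$ involves at most two. By Claim~\ref{claim:pairs} and the independence of the tables, its expectation is the same in the ``yes'' and ``no'' cases. So the queries turn $\psi_{\mathrm{good}}$ into the same subnormalized mixed state in both cases.

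Replacing $\psi$ by $\psi_{\mathrm{good}}$ changes each acceptance probability by at most $2\|\psi_{\mathrm{bad}}\|$. Averaging over $T$, the advantage is at most $4q\,2^{-d/2}$. By Claim~\ref{claim:nacorr}, a tester has advantage at least $1/3-o(1)$. Therefore $q=2^{\Omega(\sqrt k)}$.
\end{proof}

\begin{thebibliography}{BBCMW01}
\small

\bibitem[ABRW16]{ABRW} A.~Ambainis, A.~Belovs, O.~Regev, and R.~de Wolf. Efficient quantum algorithms for (gapped) group testing and junta testing. \emph{SODA}, 2016.

\bibitem[AS07]{AS} A.~At{\i}c{\i} and R.~Servedio. Quantum algorithms for learning and testing juntas. \emph{Quantum Information Processing}, 2007.

\bibitem[BBBV97]{BBBV} C.~Bennett, E.~Bernstein, G.~Brassard, and U.~Vazirani. Strengths and weaknesses of quantum computing. \emph{SIAM J. Comput.}, 1997.

\bibitem[BBCMW01]{BBCMW} R.~Beals, H.~Buhrman, R.~Cleve, M.~Mosca, and R.~de Wolf. Quantum lower bounds by polynomials. \emph{J. ACM}, 2001.

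\bibitem[BBM12]{BBM} E.~Blais, J.~Brody, and K.~Matulef. Property testing lower bounds via communication complexity. \emph{Computational Complexity}, 2012.

\bibitem[BDK27]{BDK} Y.~Bao, A.~De, and S.~Kannan. Testing and estimating the maximum influence of Boolean functions. arXiv:2612.48966.

\bibitem[BGY26]{BGY} J.~Bao, M.~Gao, and P.~Yao. Optimal quantum junta testing. arXiv:2609.37926.

\bibitem[BKT20]{BKT} M.~Bun, R.~Kothari, and J.~Thaler. The polynomial method strikes back: tight quantum query bounds via dual polynomials. \emph{Theory of Computing}, 2020.

\bibitem[Bla09]{Blais} E.~Blais. Testing juntas nearly optimally. \emph{STOC}, 2009.

\bibitem[BLYYZ26]{BLYYZ} Z.~Bao, Y.~Liu, P.~Yao, Z.~Ye, and J.~Zhang. Efficient non-adaptive quantum algorithms for tolerant junta testing. \emph{SODA}, 2026. arXiv:2508.17306.

\bibitem[BV97]{BV} E.~Bernstein and U.~Vazirani. Quantum complexity theory. \emph{SIAM J. Comput.}, 1997.

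\bibitem[CDLNS24]{CDLNS} X.~Chen, A.~De, Y.~Li, S.~Nadimpalli, and R.~Servedio. Mildly exponential lower bounds on tolerant testers for monotonicity, unateness, and juntas. \emph{SODA}, 2024.

\bibitem[CP23]{CP} X.~Chen and S.~Patel. New lower bounds for adaptive tolerant junta testing. \emph{FOCS}, 2023.

\bibitem[CPS25]{CPS} X.~Chen, S.~Patel, and R.~Servedio. A mysterious connection between tolerant junta testing and agnostically learning conjunctions. arXiv preprint, 2025.

\bibitem[FKRSS04]{FKRSS} E.~Fischer, G.~Kindler, D.~Ron, S.~Safra, and A.~Samorodnitsky. Testing juntas. \emph{J. Comput. Syst. Sci.}, 2004.

\bibitem[HM23]{HM} Y.~Hamoudi and F.~Magniez. Quantum time--space tradeoff for finding multiple collision pairs. \emph{ACM Trans. Comput. Theory}, 2023.

\bibitem[ITW21]{ITW} V.~Iyer, A.~Tal, and M.~Whitmeyer. Junta distance approximation with sub-exponential queries. \emph{CCC}, 2021.

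\bibitem[KMSS26]{KMSS} C.~Kayal, F.~Magniez, S.~Sen, and D.~Szab\'o. Quantum query lower bounds from classical moment matching. arXiv:2611.05117.

\bibitem[KS92]{KS} B.~Kalyanasundaram and G.~Schnitger. The probabilistic communication complexity of set intersection. \emph{SIAM J. Discrete Math.}, 1992.

\bibitem[NP24]{NP} S.~Nadimpalli and S.~Patel. Optimal non-adaptive tolerant junta testing via local estimators. \emph{STOC}, 2024.

\bibitem[PRR06]{PRR} M.~Parnas, D.~Ron, and R.~Rubinfeld. Tolerant property testing and distance approximation. \emph{J. Comput. Syst. Sci.}, 2006.

\bibitem[PRW22]{PRW} R.~Pallavoor, S.~Raskhodnikova, and E.~Waingarten. Approximating the distance to monotonicity of Boolean functions. \emph{Random Structures \& Algorithms}, 2022.

\bibitem[Raz92]{Razborov} A.~Razborov. On the distributional complexity of disjointness. \emph{Theoretical Computer Science}, 1992.

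\bibitem[Sag18]{Saglam} M.~Sa\u{g}lam. Near log-convexity of measured heat in (discrete) time and consequences. \emph{FOCS}, 2018.

\bibitem[ST83]{ST} D.~Sleator and R.~Tarjan. A data structure for dynamic trees. \emph{J. Comput. Syst. Sci.}, 1983.

\bibitem[TY26]{TY} A.~Tal and W.~Yuan. Quantum advantage in tolerant junta testing. arXiv:2606.23194.

\bibitem[Zha19]{Zhandry} M.~Zhandry. How to record quantum queries, and applications to quantum indifferentiability. \emph{CRYPTO}, 2019.

\end{thebibliography}

\end{document}
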